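\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Direct Proof of Root-$n$ Normality for\\ Mixtures of Single-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof that the backfitting estimator of the
index in the mixture model of Xiang and Yao (2016) is asymptotically normal at
the root-$n$ rate. Centering the predictor at its conditional mean splits the
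score in two. One part is handled by conditional independence and the other by
an exact identity, so the fitted curves never have to be expanded to order
$n^{-1/2}$. The theorem does not hold exactly as printed: its covariance matrix
needs a correction, and we show that even the corrected conclusion fails at the
permitted bandwidth $h=n^{-1/3}$. We prove it for $nh^4\to0$ and
$nh^3\to\infty$, with a smooth symmetric kernel and explicit conditions on the
design. The oracle property of the fitted curves follows in a few lines.
\end{abstract}

\section{Introduction}

A mixture of regressions describes a population made up of several unobserved
groups, each with its own response curve. Huang et al.\ (2013) let the
proportions, means and variances be smooth functions of a scalar predictor.
Xiang and Yao (2016, 2017) allowed a vector predictor $x$ by making these
functions depend on an index $\alpha^Tx$, as in Ichimura (1993) and H\"ardle et
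al.\ (1993). Their main result, Theorem 2.3 in both papers, says that
backfitting estimates $\alpha$ at the root-$n$ rate with a normal limit.

The argument of Xiang and Yao (2016) follows the route of Carroll et al.\
(1997); see Van Keilegom and Carroll (2007) for backfitting with general
criteria. The fitted curves are expanded, jointly with the estimated index, up
to a uniform remainder $o_p(n^{-1/2})$. The expansion is inserted in the score,
the fitted slopes are replaced by the true ones, a double sum is projected onto
a single sum, and the covariance of the result is simplified. The remainders in
these steps are asserted rather than bounded.

In this article we avoid that chain. The score has the form
$n^{-1}\sum_ix_i\hat r_i$, where $\hat r_i$ depends on the data only through the
indices and the responses. At the true index, the vectors
$x_i-E(x_i\mid\alpha^Tx_i)$ are independent and centered given those data. In
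their part of the score, mean square consistency therefore suffices to replace
$\hat r_i$ by its limit. The other part is negligible by an exact identity,
which comes from the oddness of the kernel derivative and the local likelihood
equation. Finally, polynomial interpolation gives the Jacobian of the score
without our having to compute it. The probabilistic tools are the inequalities
of Chebyshev and Bernstein and the central limit theorem.

Several ingredients have precedents. Centering at $E(x\mid\alpha^Tx)$ is
standard in single-index theory. Symmetrizing a double sum with an odd kernel
derivative goes back to Powell et al.\ (1989), and Shah and Peters (2020) use the
same kind of conditioning to avoid sample splitting. The closest work we know is
Xu et al.\ (2026). For a different estimator, based on a residual likelihood,
they split the score in the same way and write its conditional mean part exactly
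in terms of differences. They also condition on indices and responses to obtain
a test under a Gaussian design. We have not seen the identity
\eqref{eq:identity} elsewhere. The failure at small bandwidths is an analogue of
the variance inflation found by Cattaneo et al.\ (2014) for average derivatives.

Section \ref{sec:model} describes the model and the estimator, states the
results, and lists the differences from the printed theorem. Section
\ref{sec:disc} is a short discussion. Conditions and proofs are in Section
\ref{sec:proofs}.

\section{Mixture of Single-index Models}\label{sec:model}

\subsection{Model Definition and Notation}

Fix the number of components $k$. Let $\Theta$ be the open convex set of vectors
\[
t=(\pi_1,\dots,\pi_{k-1},m_1,\dots,m_k,\sigma_1^2,\dots,\sigma_k^2)^T
\]
with all $\pi_j>0$ and $\sigma_j^2>0$, where $\pi_k=1-\sum_{j<k}\pi_j$. With
$\phi$ the normal density, put
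\[
\ell(t,y)=\log\sum_{j=1}^k\pi_j\phi(y\mid m_j,\sigma_j^2),\qquad
q_1=\frac{\partial\ell}{\partial t},\qquad
q_2=\frac{\partial^2\ell}{\partial t\,\partial t^T}.
\]
We observe independent copies $(x_i,Y_i)$, $i=1,\dots,n$, of
$(x,Y)\in\R^p\times\R$, where $p\ge2$. Given $x$, the response has density
$\exp\ell(\theta(Z),y)$. Here $Z=\alpha^Tx$, $|\alpha|=1$, and $\theta(\cdot)$ is
an unknown curve in $\Theta$. Let $f_a$ be the density of $a^Tx$, let
$\mu_a(z)=E(x\mid a^Tx=z)$, and write $f=f_\alpha$. Let $\cI(z)$ be the Fisher
information at $\theta(z)$, and define
\begin{gather*}
r(z,y)=\theta'(z)^Tq_1(\theta(z),y),\qquad
\iota(z)=\theta'(z)^T\cI(z)\theta'(z),\\
Q=E\{\iota(Z)\Cov(x\mid Z)\}.
\end{gather*}
Since $Q\alpha=0$, the matrix $Q$ is singular. Its Moore--Penrose inverse is
denoted by $Q^+$.

\subsection{Estimation Procedure and Asymptotic Properties}

Let $K_h(u)=K(u/h)/h$, and let $K_h'$ be the derivative of $K_h$. For a trial
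index $a$, the fitted curve $\hth_a(z)$ maximizes the local log-likelihood
\begin{equation}\label{eq:local}
t\longmapsto \frac1n\sum_{i=1}^nK_h(a^Tx_i-z)\,\ell(t,Y_i).
\end{equation}
A normal mixture likelihood is unbounded and invariant under relabeling, so, as
usual, the consistent local maximizer is meant. Formally, we maximize over
$|t-\theta(z)|\le\epsilon$ for a small fixed $\epsilon>0$.

Backfitting alternates this step with the maximization of
$\sum_i\ell(\hth_a(b^Tx_i),Y_i)$ over unit vectors $b$. At a fixed point, the
Lagrange condition reads
\begin{equation}\label{eq:fixed}
(I-aa^T)U(a)=0,\qquad |a|=1,
\end{equation}
where
\[
U(a)=\frac1n\sum_{i=1}^nx_i\hat r_i,\qquad
\hat r_i=\hth_a'(a^Tx_i)^Tq_1(\hth_a(a^Tx_i),Y_i),
\]
and the prime denotes the derivative in $z$. This is the equation analyzed by
Xiang and Yao (2016). It involves no trimming, sample splitting or second
bandwidth.

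The first result concerns the curves.

\begin{thm}\label{thm:curve}
Suppose that (C1)--(C4) of Section \ref{sec:proofs} hold, that $nh^5=O(1)$ and
$nh^2/\log n\to\infty$, and that $\hal-\alpha=O_p(n^{-1/2})$. Let $z$ be an
interior point of the support of $Z$ near which $f$ is twice continuously
differentiable. Then
\[
\sqrt{nh}\,\{\hth_{\hal}(z)-\theta(z)-\mathcal B(z)\}\overset{D}{\to}
N\{0,\nu_0f(z)^{-1}\cI(z)^{-1}\},
\]
where
$\mathcal B(z)=\kappa_2h^2\cI(z)^{-1}\{f'(z)\Lambda'(z)/f(z)+\Lambda''(z)/2\}$,
$\Lambda(u)=E\{q_1(\theta(z),Y)\mid Z=u\}$, $\kappa_2=\int v^2K(v)\,dv$ and
$\nu_0=\int K^2$.
\end{thm}

The main theorem concerns the index.

\begin{thm}\label{thm:index}
Suppose that (C1)--(C5) hold, $nh^4\to0$ and $nh^3\to\infty$. With probability
tending to one, \eqref{eq:fixed} has a solution within distance $h^{3/2}$ of
$\alpha$. Every sequence $\hal$ of such solutions satisfies
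\[
\sqrt n(\hal-\alpha)
=\frac{Q^+}{\sqrt n}\sum_{i=1}^n\{x_i-\mu_\alpha(Z_i)\}\,r(Z_i,Y_i)+o_p(1)
\overset{D}{\to}N(0,Q^+).
\]
\end{thm}

Because $\sqrt n\,h^{3/2}\to\infty$, every root-$n$ consistent sequence of
solutions is covered. The next result, which is not used in proving Theorem
\ref{thm:index}, shows that the lower threshold for $h$ cannot be relaxed.

\begin{thm}\label{thm:sharp}
Suppose that (C1)--(C5) hold, $h\ge n^{-7/20}$ and $nh^3=O(1)$. Then no sequence
of solutions of \eqref{eq:fixed} satisfies
$\sqrt n(\hal-\alpha)\overset{D}{\to}N(0,Q^+)$.
\end{thm}

\noindent\textbf{Remark 1.} Theorem \ref{thm:index} differs from Theorem 2.3 of
Xiang and Yao (2016) in four ways.
\begin{enumerate}[(a)]
\item Their limiting covariance is $Q_1^{-1}$, where $Q_1$ as printed equals
$-E[\iota(Z)\{xx^T+\mu_\alpha(Z)\mu_\alpha(Z)^T\}]$. This cannot be the inverse
of a covariance matrix. Changing the sign of $q_2$ in their formula gives $Q$,
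and the inverse must then be a generalized one.
\item They require $nh^2/\log(1/h)\to\infty$ in place of $nh^3\to\infty$. This
admits $h=n^{-1/3}$, where the conclusion is false by Theorem \ref{thm:sharp}.
The step that fails is the replacement of $\hth'$ by $\theta'$.
\item Their proof inverts $f(Z_i)\cI(Z_i)$ uniformly over the sample, and inverts
$Q_1$. We state the corresponding nondegeneracy conditions. Their Taylor
expansions also presuppose a solution close to $\alpha$, whose existence we
prove.
\item We assume a smooth symmetric kernel, and bounded variation of $f_a$ and
$\mu_a$ for $a$ near $\alpha$. These conditions are not on their list, although
their proof differentiates the fitted curve and treats $\mu_\alpha$ as
continuous. We do not claim that they are minimal.
\end{enumerate}
Theorem \ref{thm:curve} is their Theorem 2.2 with the misprint $\cI$ corrected to
$\cI^{-1}$, under our conditions and with $nh^2/\log n\to\infty$ in place of
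$nh\to\infty$.

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:index} uses little about the accuracy of the fit:
the usual uniform rate for the curve, and mean square consistency of its slope.
The influence function appears already centered, so its covariance is $Q$ by
inspection. Each bandwidth condition has a clear role. The condition $nh^4\to0$
removes the conditional mean part of the score, and $nh^3\to\infty$ makes the
slope consistent.

The results are local, and say nothing about which fixed point the algorithm
reaches from a given start. They do not cover an index density that vanishes at
the ends of its support, or a nonsmooth kernel such as Epanechnikov's. We also
leave aside the second model of Xiang and Yao (2016), with linear component
means, in which $x$ and $Y$ are not independent given the index.

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Technical Conditions:}
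\begin{enumerate}[({C}1)]
\item The observations are independent and identically distributed, and $x$ is
bounded.
\item The support of $Z$ is a compact interval $\cZ$, on which $f$ is bounded
away from zero. For $a$ near $\alpha$, the functions $f_a$ and $\mu_a$ have
versions whose total variation on $\R$ is bounded uniformly in $a$.
\item $K$ is an even probability density that vanishes outside $[-1,1]$ and has
seven continuous derivatives on $\R$.
\item On an open interval containing $\cZ$, the curve $\theta$ is twice
continuously differentiable and $\cI$ is positive definite.
\item $Q$ has rank $p-1$.
\end{enumerate}

For example, take $x$ uniform on $[0,1]^3$, $\alpha=(1,0,0)^T$,
$K(v)\propto(1-v^2)_+^8$, and any smooth nonconstant $\theta$ whose component
means never meet. Here $f_a$ and $\mu_a$ are bounded and piecewise rational, with
bounded degrees and a bounded number of pieces, which gives (C2). Thus Theorem
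\ref{thm:sharp} provides actual counterexamples.

\medskip
\noindent\textbf{Preliminaries.}
Throughout, $h\to0$ and $nh^2/\log n\to\infty$, and $c,C$ denote positive
constants. Each proof chooses a radius $\rho$ with $\sqrt n\rho\to\infty$ and
$\rho/h\to0$. Let $\cA=\{a\in\R^p:|a-\alpha|\le\rho\}$, and let $\cZ_n$ be the
set of points within $\rho\sup|x|$ of $\cZ$. For $a\in\cA$ and $z\in\cZ_n$ write
\begin{gather*}
z_i=a^Tx_i,\qquad v_i=(z_i-z)/h,\qquad \delta=h+\{\log n/(nh)\}^{1/2},\\
\eta(z)=\delta+(\text{variation of $f_a$ on $[z-h,z+h]$}).
\end{gather*}
By (C2) and Fubini's theorem, $\eta$ is bounded and
$\int_{\cZ_n}\eta=O(\delta)$. We write $\|L\|_V$ for the total variation of a
function $L$ on $\R$.

Let $T\subset\Theta$ be a compact convex neighborhood of $\theta(\cZ)$. On $T$,
every $t$-derivative of $\ell$ is bounded by a polynomial in $|y|$, and
$|q_1|\le C(1+y^2)$. Also $E(e^{cY^2}\mid x)\le C$. For $\psi$ a derivative of
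$\ell$ or a power of $1+|y|$, the function
$\bar\psi(t,z)=\int\psi(t,y)e^{\ell(\theta(z),y)}dy$ is therefore Lipschitz. The
usual score identities give
\begin{equation}\label{eq:bartlett}
\bar q_1(\theta(z),u)=\cI(z)\theta'(z)(u-z)+O(|u-z|^2),\qquad
\bar q_2(\theta(z),z)=-\cI(z).
\end{equation}

\begin{lem}\label{lem:window}
Fix such a $\psi$ and a bounded measurable function $b$. Uniformly over
$a\in\cA$, $z\in\cZ_n$, $t\in T$ and functions $L$ of bounded variation vanishing
outside $[-1,1]$,
\[
\frac1{nh}\sum_iL(v_i)b(x_i)\psi(t,Y_i)
=\bar\psi(t,z)\,E\{h^{-1}L(v_1)b(x_1)\}+O_p(\delta)\|L\|_V .
\]
\end{lem}

\begin{proof}
By the Jordan decomposition, $L$ is a signed mixture of indicators of
subintervals of $[-1,1]$, with total weight at most $\|L\|_V$. So it suffices to
treat averages of $g=\one\{a^Tx\in B\}b(x)\psi(t,Y)$ for intervals
$B\subset[z-h,z+h]$. Where $g\ne0$ we have $Z=z+O(h)$, so
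$Eg=\bar\psi(t,z)E[\one\{a^Tx\in B\}b(x)]+O(h^2)$.

Cover the range of $a$, $t$ and the endpoints of $B$ by polynomially many cells
of diameter $1/n$, and choose a member $g_0$, with parameters $a_0,t_0,B_0$, in
each. Within a cell,
\[
|g-g_0|\le g_1=C(1+|Y|)^C\big[n^{-1}+
\one\{a_0^Tx\text{ is within $C/n$ of an endpoint of }B_0\}\big].
\]
Here $Eg_1=O(1/n)$ and $Eg_0^2+Eg_1^2=O(h)$. Restricting to $|Y|\le\log n$
changes the means by $o(1/n)$ and, with probability tending to one, changes no
sample value. Bernstein's inequality and a union bound over all $g_0,g_1$ now
show that every average is within $O_p\{(h\log n/n)^{1/2}\}=O_p(h\delta)$ of its
mean.
\end{proof}

Since the bound is uniform, it applies to random $t$ and $L$. We record what it
says about the fit; all statements hold uniformly on $\cA\times\cZ_n$.

If $z^*$ is the point of $\cZ$ nearest to $z$, then
$EK_h(z_1-z)=EK_h(Z-z^*)+O(\rho/h)\ge c$. Take $\epsilon$ so small that each ball
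$|t-\theta(z)|\le\epsilon$ lies in $T$ and $\bar q_2(t,z)\preceq-cI$ on it. By
the lemma, with probability tending to one, \eqref{eq:local} is uniformly
strongly concave on this ball, and its gradient at the center is $O_p(\delta)$.
Its maximizer $\hth(z)=\hth_a(z)$ is thus unique and interior, and
\begin{equation}\label{eq:rate}
\hth(z)-\theta(z)=O_p(\delta),\qquad \sum_iK(v_i)s_i(z)=0,
\quad\text{where } s_i(z)=q_1(\hth(z),Y_i).
\end{equation}
For $t$ on the segment from $\theta(z)$ to $\hth(z)$, the lemma and
\eqref{eq:bartlett} give
\begin{align}
\frac1{nh}\sum_iL(v_i)b(x_i)q_1(t,Y_i)&=O_p(\delta)\|L\|_V,\label{eq:A}\\
\frac1{nh}\sum_iL(v_i)q_2(t,Y_i)&=O_p\{\eta(z)\}\|L\|_V
\quad\text{if }\textstyle\int L=0.\label{eq:B}
\end{align}
Put $J(z)=-n^{-1}\sum_iK_h(z_i-z)q_2(\hth(z),Y_i)$ and
$J_0(z)=\cI(z)EK_h(z_1-z)$. Then $J=J_0+O_p(\delta)$ and $J^{-1}=O_p(1)$. By the
implicit function theorem, $\hth_a(z)$ is of class $C^7$ in $(a,z)$, and
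\begin{equation}\label{eq:slope}
\hth'(z)=J(z)^{-1}\frac1n\sum_jK_h'(z-z_j)s_j(z).
\end{equation}
Taking $L=K'$ in \eqref{eq:A} and \eqref{eq:B}, and bounding the average of the
third derivatives of $\ell$ by the lemma, we get
\begin{equation}\label{eq:crude}
\hth'(z)=O_p(\delta/h),\qquad J'(z)=O_p\{\eta(z)/h\}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:curve}.}
Take any admissible $\rho$. Differentiating the equation in \eqref{eq:rate} with
respect to $a$ and using \eqref{eq:A},
\[
\partial\hth_a(z)/\partial a^T
=J^{-1}n^{-1}\sum_iK_h'(z_i-z)s_i(z)x_i^T=O_p(\delta/h).
\]
Hence $\sqrt{nh}\{\hth_{\hal}(z)-\hth_\alpha(z)\}=O_p(\delta/\sqrt h)=o_p(1)$. At
$a=\alpha$, the same equation and Lemma \ref{lem:window} give
\[
\{f(z)\cI(z)+o_p(1)\}\{\hth_\alpha(z)-\theta(z)\}
=\frac1n\sum_iK_h(Z_i-z)q_1(\theta(z),Y_i).
\]
The right side has mean $\kappa_2h^2(f\Lambda)''(z)/2+o(h^2)$, because
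$\Lambda(z)=0$. Its covariance is $\{\nu_0f(z)\cI(z)+o(1)\}/(nh)$, and its
Lyapunov ratio is $O\{(nh)^{-1/2}\}$. The central limit theorem finishes the
proof. \qed

\medskip
The next lemma disposes of the conditional mean part of the score.

\begin{lem}\label{lem:cancel}
Uniformly over $a\in\cA$ and functions $w$ with $\sup|w|+\|w\|_V\le1$,
\[
\frac1n\sum_iw(z_i)\hat r_i=O_p(\delta^3/h).
\]
\end{lem}

\begin{proof}
Interpolating linearly between the points $z_i$, we may take $w$ absolutely
continuous. Let $F_{ij}(z)=w(z)s_i(z)^TJ(z)^{-1}s_j(z)$, which is symmetric in
$i$ and $j$. By \eqref{eq:slope} and the oddness of $K'$,
\[
\frac1n\sum_iw(z_i)\hat r_i=\frac1{n^2}\sum_{i,j}K_h'(z_i-z_j)F_{ij}(z_i)
=\frac1{2n^2}\sum_{i,j}K_h'(z_i-z_j)\int_{z_j}^{z_i}F_{ij}'(z)\,dz .
\]
Each term of $F_{ij}'$ retains an undifferentiated factor $s_i$ or $s_j$, so
$\sum_{i,j}K(v_i)K(v_j)F_{ij}'(z)=0$ by \eqref{eq:rate}. Adding this zero gives
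the exact identity
\begin{equation}\label{eq:identity}
\frac1n\sum_iw(z_i)\hat r_i
=\int_{\cZ_n}\frac1{2(nh)^2}\sum_{i,j}\omega(v_i,v_j)F_{ij}'(z)\,dz,
\end{equation}
where
\[
\omega(u,v)=K'(u-v)\big(\one\{u>0\}-\one\{v>0\}\big)+K(u)K(v).
\]
The function $\omega$ is symmetric and vanishes outside $[-1,1]^2$. Its first
term integrates in $u$ to $-K(v)$, so $\int\omega(u,v)\,du=0$ for every $v$.

Fix $z$ and put $G(u)=(nh)^{-1}\sum_j\omega(u,v_j)s_j(z)$. Then $G$ vanishes
outside $[-1,1]$, has integral zero, and is continuously differentiable apart
from a jump at $0$. Applying \eqref{eq:A} with $L=\omega(u,\cdot)$ and
$L=\partial_u\omega(u,\cdot)$ shows that $G$ and $G'$ are uniformly
$O_p(\delta)$. Hence $\|G\|_V=O_p(\delta)$. By symmetry, the integrand in
\eqref{eq:identity} is
\[
\frac1{nh}\sum_i\Big\{\tfrac12s_i^T(wJ^{-1})'
+w\,(\hth')^Tq_2(\hth,Y_i)J^{-1}\Big\}G(v_i).
\]
Apply \eqref{eq:A} and \eqref{eq:B} with $L$ a coordinate of $G$, and then
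\eqref{eq:crude}. The integrand is $O_p(\delta^2)\{|w'(z)|+\eta(z)/h\}$, and its
integral is $O_p(\delta^3/h)$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:index}.}
Take $\rho=h^{3/2}$. The bandwidth conditions give
\begin{equation}\label{eq:rates}
\sqrt n\rho\to\infty,\qquad \rho^5/h^7\to0,\qquad \delta^3/h=o(n^{-1/2}).
\end{equation}
Put $\tau=(nh^3)^{-1/2}$ and $\|g\|_n^2=n^{-1}\sum_ig_i^2$. In Steps 1 and 2,
$a=a_n\in\cA$ is nonrandom, $r_i=r(z_i,Y_i)$ and $\tx_i=x_i-\mu_a(z_i)$. We set
$\hat r_i=0$ when it is undefined. By Lemma \ref{lem:cancel} and (C2),
\begin{equation}\label{eq:split}
U(a)=\frac1n\sum_i\tx_ir_i+\frac1n\sum_i\tx_i(\hat r_i-r_i)+o_p(n^{-1/2}).
\end{equation}

\smallskip
\noindent\textbf{Step 1: Mean square consistency.}
Let $D(z)=n^{-1}\sum_jK_h'(z-z_j)q_1(\theta(z),Y_j)$. Replacing $\hth$ by
$\theta$ and $J$ by $J_0$ on the right of \eqref{eq:slope}, with the errors
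bounded by \eqref{eq:B} and \eqref{eq:A}, gives
$\hth'=J_0^{-1}D+O_p(\delta\eta/h)$. Both $ED(z)$ and $J_0(z)\theta'(z)$ equal
$f_a(z)\cI(z)\theta'(z)+O\{\eta(z)+\rho/h\}$; for the former, use
\eqref{eq:bartlett} and $\int vK'(v)\,dv=-1$. Since $K'(0)=0$, the term $j=i$ is
absent from $D(z_i)$. Therefore
\[
\hth'(z_i)-\theta'(z_i)=J_0(z_i)^{-1}\xi_i+O_p[\{\delta\eta(z_i)+\rho\}/h],
\qquad \xi_i=D(z_i)-E\{D(z_i)\mid z_i\},
\]
uniformly in $i$. Given $(x_i,Y_i)$, the vector $\xi_i$ is a sum of independent
centered terms, with second moment $O(\tau^2)$. Using also \eqref{eq:rate} and
\eqref{eq:crude}, we obtain
\begin{equation}\label{eq:de}
\hat r_i-r_i=d_i+e_i,\qquad d_i=\beta_i^T\xi_i,\qquad
\beta_i=J_0(z_i)^{-1}q_1(\theta(z_i),Y_i),
\end{equation}
where $|e_i|\le O_p(1)(1+|Y_i|)^C\{\delta\eta(z_i)+\rho\}/h$. As
$E\eta(z_1)^2=O(\delta)$, Markov's inequality yields
\begin{equation}\label{eq:norms}
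\|d\|_n=O_p(\tau),\qquad \|e\|_n^2=O_p\{(\delta^3+\rho^2)/h^2\}=o_p(1).
\end{equation}

\smallskip
\noindent\textbf{Step 2: Conditioning.}
Let $\mathcal G$ be the $\sigma$-field generated by all the pairs $(z_j,Y_j)$.
Given $\mathcal G$, the $\tx_i$ are independent and bounded, with means
$\Delta_i=E(\tx_i\mid z_i,Y_i)$. Reweighting by the likelihood ratio
$\Gamma_i=\exp\{\ell(\theta(z_i),Y_i)-\ell(\theta(Z_i),Y_i)\}$ makes $Y_i$
independent of $x_i$ given $z_i$, and leaves the law of $x_i$ unchanged. So
$E(\tx_i\Gamma_i\mid z_i,Y_i)=0$. Since $|\log\Gamma_i|\le C|a-\alpha|(1+Y_i^2)$,
\begin{equation}\label{eq:Delta}
E|\Delta_i|^4\le CE(1-\Gamma_i)^4\le C|a-\alpha|^4 .
\end{equation}
For any $\mathcal G$-measurable $g_1,\dots,g_n$, the conditional Chebyshev
inequality and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:cond}
\frac1n\sum_i\tx_ig_i=\frac1n\sum_i\Delta_ig_i+O_p(n^{-1/2})\|g\|_n
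=O_p(n^{-1/2}+|a-\alpha|)\|g\|_n .
\end{equation}
This applies to both $d$ and $e$.

The first sum in \eqref{eq:split} is an average of independent terms, so it is
within $O_p(n^{-1/2})$ of its mean. By \eqref{eq:bartlett}, that mean is
\[
-E\{\iota(z_1)\tx_1x_1^T\}(a-\alpha)+O(\rho^2)=-Q(a-\alpha)+o(\rho).
\]
For the last equality we need $\gamma=\mu_a(a^Tx)-\mu_\alpha(Z)\to0$ in $L^2$.
Write
\[
E|\gamma|^2=E[\{x-\mu_\alpha(Z)\}^T\gamma]-E[\{x-\mu_a(a^Tx)\}^T\gamma].
\]
By (C2), exchanging the arguments $a^Tx$ and $Z$ in $\mu_a$ or $\mu_\alpha$ costs
$O(\rho)$ in $L^1$. At this cost $\gamma$ becomes a function of $Z$ in the first
term and of $a^Tx$ in the second, and then both terms vanish.

We now use $\tau\to0$. By \eqref{eq:split}, \eqref{eq:norms} and
\eqref{eq:cond}, for each fixed $u$ in the unit ball of $\R^p$,
\begin{equation}\label{eq:pointwise}
R(u):=\rho^{-1}U(\alpha+\rho u)+Qu=o_p(1),\qquad
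\sqrt n\,U(\alpha)=S_n+o_p(1).
\end{equation}
Here $S_n=n^{-1/2}\sum_i\{x_i-\mu_\alpha(Z_i)\}r(Z_i,Y_i)$ is orthogonal to
$\alpha$ and converges in law to $N(0,Q)$.

\smallskip
\noindent\textbf{Step 3: Interpolation.}
Regard $(nh)^{-1}\sum_iK(v_i)q_1(t,Y_i)$ as a function of $(t,a/h,z/h)$. Its
derivatives up to order seven are bounded by
$C(nh)^{-1}\sum_i\one\{|v_i|\le1\}(1+|Y_i|)^C=O_p(1)$. Since $J^{-1}=O_p(1)$,
implicit differentiation shows that the derivatives of $\hth_a(z)$ of order
$m\le7$ in $(a,z)$ are uniformly $O_p(h^{-m})$. The sixth derivatives of $U$ are
therefore $O_p(h^{-7})$, and those of $R$ are $O_p(\rho^5/h^7)=o_p(1)$.

Thus $R$ is within $o_p(1)$ of its Taylor polynomial of degree five, in the $C^1$
norm on the unit ball. The coefficients of a polynomial of degree at most five
are fixed linear combinations of its values on a fixed finite grid in that ball.
By \eqref{eq:pointwise} they are all $o_p(1)$. Hence $\sup|\nabla R|=o_p(1)$, and
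uniformly on $\cA$,
\begin{equation}\label{eq:linear}
U(a)=U(\alpha)-Q(a-\alpha)+o_p(1)|a-\alpha|.
\end{equation}

\smallskip
\noindent\textbf{Step 4: Solving the equation.}
For unit vectors $a\in\cA$ we have $aa^T=\alpha\alpha^T+O(\rho)$, so
\begin{equation}\label{eq:field}
(I-aa^T)U(a)=n^{-1/2}S_n-Q(a-\alpha)+o_p(n^{-1/2}+|a-\alpha|).
\end{equation}
Also $\alpha^T(a-\alpha)=-|a-\alpha|^2/2$. By (C5), on the rim $|a-\alpha|=\rho$
of this spherical cap, the inner product of \eqref{eq:field} with $a-\alpha$ is
at most $-c\rho^2+o_p(\rho^2)$. A continuous tangent field that points inward
along the rim has a zero, by Brouwer's theorem. This proves existence. At any
zero $\hal$, multiply \eqref{eq:field} by $Q^+$ and use
$Q^+Q=I-\alpha\alpha^T$ to get
\[
\hal-\alpha=n^{-1/2}Q^+S_n+o_p(n^{-1/2}+|\hal-\alpha|).
\]
This gives first $\hal-\alpha=O_p(n^{-1/2})$ and then the stated expansion. The
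limiting covariance is $Q^+QQ^+=Q^+$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Now $\tau\ge c$. With $\rho=n^{-1/2}\log n$, the relations \eqref{eq:rates} still
hold, and so does everything in the previous proof before \eqref{eq:pointwise}.
We sharpen one bound. Write $O_i=(x_i,Y_i)$ and
$H_{ij}=\Delta_i\beta_i^Tq_1(\theta(z_i),Y_j)K_h'(z_i-z_j)$, so that
\[
\frac1n\sum_i\Delta_id_i=\frac1{n^2}\sum_{i\ne j}\{H_{ij}-E(H_{ij}\mid O_i)\}.
\]
Two summands are uncorrelated unless they share $j$ or have their indices
reversed. The second moment is therefore at most
\[
\frac Cn\,E|E(H_{12}\mid O_2)|^2+\frac C{n^2}\,E|H_{12}|^2
\le\frac{C\rho^2}{nh^2}+\frac{C\rho^2}{n^2h^3}=o(\rho^2).
\]
Here we used \eqref{eq:Delta} and, in the first term, the Cauchy--Schwarz
inequality with weight $|K_h'|$. By the first equality in \eqref{eq:cond}, the
relations \eqref{eq:pointwise} become
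\[
R(u)=o_p(\tau),\qquad \sqrt n\,U(\alpha)=W_n+o_p(1),\qquad
W_n=n^{-1/2}\sum_i\tx_i(r_i+d_i),
\]
where from now on $\tx_i,r_i,d_i$ are evaluated at $a=\alpha$. Step 3, applied to
$R/\tau$, gives \eqref{eq:linear} with $o_p(\tau)$ in place of $o_p(1)$.

Suppose that solutions $\hal$ satisfy
$\sqrt n(\hal-\alpha)\overset{D}{\to}N(0,Q^+)$. Projecting as in Step 4 gives
$W_n=Q\sqrt n(\hal-\alpha)+o_p(\tau)$. Along a subsequence on which
$1/\tau\to\lambda\in[0,\infty)$, it follows that
$W_n/\tau\overset{D}{\to}N(0,\lambda^2Q)$.

Given $\mathcal G$, the summands of $W_n$ are independent and centered. Also
$E(|\xi_1|^4\mid O_1)\le C(n^{-2}h^{-6}+n^{-3}h^{-7})\le C\tau^4$. Hence
$E|W_n|^4\le CE(r_1+d_1)^4\le C\tau^4$, and uniform integrability gives
$E|W_n|^2/\tau^2\to\lambda^2\tr Q$.

On the other hand, $E(\xi_1\mid O_1)=0$, and (C2)--(C4) give
$\Cov(\xi_1\mid O_1)\succeq c\tau^2I$ for large $n$. Moreover
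$E(|\beta_1|^2\mid x_1)\ge c$, and $E|\tx_1|^2>0$ by (C5). Thus
\[
E|W_n|^2=E\{|\tx_1|^2(r_1+d_1)^2\}=\tr Q+E(|\tx_1|^2d_1^2)\ge\tr Q+c\tau^2 ,
\]
which contradicts that limit. \qed

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=2pt}
\item Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized
partially linear single-index models. \emph{Journal of the American Statistical
Association}, 92, 477--489.
\item Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth
asymptotics for density-weighted average derivatives. \emph{Econometric Theory},
30, 176--200.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in
single-index models. \emph{Annals of Statistics}, 21, 157--178.
\item Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression
models. \emph{Journal of the American Statistical Association}, 108, 929--941.
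\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS
estimation of single-index models. \emph{Journal of Econometrics}, 58, 71--120.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric
estimation of index coefficients. \emph{Econometrica}, 57, 1403--1430.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. \emph{Annals of Statistics}, 48,
1514--1538.
\item Van Keilegom, I. and Carroll, R. J. (2007). Backfitting versus profiling in
general criterion functions. \emph{Statistica Sinica}, 17, 797--816.
\item Xiang, S. and Yao, W. (2016). Mixture of regression models with
single-index. arXiv:1602.06610.
\item Xiang, S. and Yao, W. (2017). Semiparametric mixtures of regressions with
single-index for model based clustering. arXiv:1708.04142.
\item Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency
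and inference in single-index models. arXiv:2611.22384.
\end{list}

\end{document}
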